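# Beyond the Max Norm: A Universal Distance-Preserving Embedding for Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Landmark embeddings bound a graph distance from below by the max norm of a difference of two vectors. Le, Ruiz and Dhara showed that dimension $n^{1-\varepsilon+o(1)}$ gives $(1-\varepsilon)$-distortion on inhomogeneous random graphs, and proposed computing the vectors with a graph neural network that is transferred between graphs. We determine how far this can be improved when both the encoder and the norm must be fixed before the graph is seen. We construct one norm and one message-passing encoder of depth $h$ that never overestimate a distance in any graph. On every graph whose neighborhoods grow at rate at most $\lambda$, they recover all distances up to $2h+1$ in dimension about $\lambda^h$. For random graphs with bounded kernels this gives dimension $n^{(1-\varepsilon)/2+\varsigma}$ for every $\varsigma>0$, with a norm computed by a linear program of quasi-polynomial size. It also gives a single normed space of dimension $\sqrt n\,\mathrm{polylog}\,n$ that contains almost every cubic $n$-vertex graph almost isometrically. The depth and the dimension exponent are optimal. Finally, a norm with $F$ facets limits every non-expansive encoder of depth $h$ to distance about $h+\log_\lambda\log F$, and this is sharp. Reaching twice the depth therefore takes exponentially many facets.

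## 1 Introduction

A node embedding can be reused across networks only if the rule that produces the vectors and the rule that compares them do not depend on the network. For shortest-path distances, the standard comparison is a norm. If every edge is mapped to a vector of norm at most one, each estimate is then a certified lower bound on the true distance.

Le, Ruiz and Dhara (2026) study the case where coordinates are distances to random landmark sets and the norm is $\ell_\infty$. On inhomogeneous random graphs (IHGs), they show that $n^{1-\varepsilon+o(1)}$ coordinates approximate a typical distance within a factor $1-\varepsilon$. They then replace breadth-first search by a graph neural network (GNN), and transfer it from small graphs to large ones. In their experiments, predicted distances saturate at the depth of the network.

Are this dimension and this saturation inherent, or are they features of the max norm? Without the requirement of a norm the answer is easy. Two stored $h$-neighborhoods reveal any distance up to $2h$, because both list the midpoint of a shortest path. A normed space, however, has midpoints that carry no vertex name. Its unit ball must also contain every convex combination of edge vectors taken from all graphs at once, and these combinations can create shortcuts that exist in no single graph. We show that such shortcuts can be ruled out at almost no cost in dimension.

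**Theoretical Contributions.**

- **A Universal Norm (Theorem 4.1 and Corollary 4.2).** One norm and one encoder of depth $h$ preserve $\min\{d(u,v),2h+1\}$, to any prescribed accuracy, on all graphs of growth rate $\lambda$. The dimension is $\lambda^h$ up to lower-order factors. The statement is deterministic and does not involve the size of the graph.
- **A Square-Root Improvement on IHGs (Theorem 4.3).** The exponent $1-\varepsilon$ drops to $(1-\varepsilon)/2$. The same encoder and norm serve all bounded kernels of a given spectral radius.
- **Sharp Lower Bounds (Theorems 5.1 and 5.3).** On Erdős–Rényi graphs, neither the depth nor the dimension exponent can be reduced. With the max norm in polynomial dimension, every non-expansive encoder of depth $h\le(\frac12-\delta)\log_\lambda n$ saturates at $h+O(\log\log n)$.

**Methodological Contributions.** The encoder concatenates sketches of the Weisfeiler–Leman colors of a vertex from every round. The color of a vertex in one round lists the colors of its neighbors in the previous round. This lets us build a potential function from one graph that is Lipschitz on all graphs. Hashing the colors at regular intervals makes the norm computable in quasi-polynomial time.

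### 1.1 Related Work

Johnson, Lindenstrauss and Schechtman (1987) embed any $n$-point metric with distortion $\alpha$ in dimension about $n^{O(1/\alpha)}$, using a norm that depends on the metric. Matoušek (1996) obtains such a bound in $\ell_\infty$, but it saves nothing below distortion $3$. Naor (2017) proves that expanders need dimension $n^{\Omega(1/\alpha)}$ in every norm. For IHGs and a norm fixed in advance, we know of no earlier bound better than that of Le, Ruiz and Dhara (2026).

Square roots are familiar for distance labels, whose decoder is arbitrary. Gavoille et al. (2004) prove a $\sqrt n$ lower bound for graphs of degree three, and Zhang, Yu and Goel (2019) prove nearly matching bounds for exact labels in random graphs. Theorem 5.3 is a counting argument of this kind, included to certify our dimension. Esperet, Gavoille and Groenland (2021) point out that labels do not automatically give a universal host graph, and construct such hosts. Altschuler et al. (2025) consider universal metric spaces for regular graphs. Our host must in addition be a vector space of small dimension.

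We borrow color refinement from Weisfeiler and Leman (1968). Random node features and hashed colors appear in GNN theory, for example in Abboud et al. (2021) and Aamand et al. (2022). Evaluating a polynomial at a fresh random point in each stage follows the sum-check protocol of Lund et al. (1992). The linear compression is that of Kashin (1977) and Garnaev and Gluskin (1984). The proof of Theorem 5.1 is in the spirit of rectangle arguments for set disjointness.

## 2 Transferable Distance-Preserving Embeddings

Graphs are finite, undirected and unweighted, with distance $d$. We write $N_r(x)$ for the set of vertices within distance $r$ of $x$, and $\partial N_r(x)$ for those at distance exactly $r$. A graph has **$(\lambda,M)$-growth** if $|N_r(x)|\le M\lambda^r$ for all $x$ and $r\ge0$.

A *labeled graph* carries input features $c:V\to[q]$. Let $B_h(x)$ be the labeled graph rooted at $x$ whose vertex set is $N_h(x)$ and whose edges are those with an endpoint in $N_{h-1}(x)$.

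**Local Step.** An *encoder of depth $h$* assigns to each vertex $x$ of each labeled graph a vector $f(x)$ in a normed space $X$, depending only on the isomorphism type of $B_h(x)$. Every message-passing network with $h$ rounds is such an encoder.

**Global Step.** The estimate of $d(u,v)$ is $\|f(u)-f(v)\|$. The encoder is *non-expansive* if this is at most $d(u,v)$ in every labeled graph.

For example, distances to the landmark sets $c^{-1}(j)$, truncated at $h+1$, form a non-expansive encoder into $\ell_\infty^q$.

## 3 Inhomogeneous Random Graphs

### 3.1 Graph Model

Let $\kappa$ be a bounded, symmetric, non-negative kernel on a probability space $(\mathcal X,\mu)$. In $G_\kappa$, the $n$ vertices have independent types $x_i\sim\mu$, and edges appear independently with probabilities $\min\{\kappa(x_i,x_j)/n,1\}$. Let $\lambda_1$ be the norm of the integral operator $\mathcal T_\kappa$ on $L^2(\mu)$. Step kernels give finite-type models, and the constant kernel $\lambda$ gives $\mathrm{ER}_n(\lambda/n)$.

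Labels on random graphs are independent and uniform. The largest component is $\mathcal C_{(1)}$, and w.h.p. means with probability tending to one.

### 3.2 Standard Facts

**(F1)** Suppose that $\mathcal X$ is a separable metric space, that $\kappa$ is irreducible and almost everywhere continuous, and that $\lambda_1>1$. Then w.h.p. $|\mathcal C_{(1)}|=\Theta(n)$, and all but $o(n^2)$ connected pairs are at distance $(1+o(1))\log_{\lambda_1}n$ (Bollobás, Janson and Riordan, 2007, Theorems 3.1 and 3.14).

**(F2)** Fix $\lambda>1$ and $\delta>0$, and let $h\le(\frac12-\delta)\log_\lambda n$. For a uniform vertex $u$ of $\mathrm{ER}_n(\lambda/n)$, the law of $B_h(u)$ is within $o(1)$ in total variation of a labeled Poisson$(\lambda)$ Galton–Watson tree cut at depth $h$ (see Bordenave, Lelarge and Massoulié, 2018).

**(F3)** The generation sizes $Z_t$ of this tree satisfy $\mathbb E(Z_t/\lambda^t)^2\le\lambda/(\lambda-1)$. Almost surely on survival, $Z_t/\lambda^t$ has a positive limit (see Lyons, Pemantle and Peres, 1995).

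In the range of (F2) we have $\mathbb E|N_h(u)|=o(n)$, so $\mathbb P(u\in\mathcal C_{(1)},\ \partial N_h(u)=\emptyset)\to0$. Hence, if $t\to\infty$ within that range and $\epsilon_n\to0$,
$$\mathbb P\big(u\in\mathcal C_{(1)},\ |\partial N_t(u)|<\epsilon_n\lambda^t\big)\to0.\tag{1}$$

## 4 Embedding Distortion under a Universal Norm

### 4.1 Approximation Guarantees

The parameter $b$ below is the number of rounds between two hashing steps. Taking $b=h$ gives the smallest dimension bound, and a smaller $b$ makes the norm cheaper to evaluate.

**Theorem 4.1 (Universal Norm).** *There is an absolute constant $C$ with the following property. Let $\lambda>1$, $M\ge1$ and $\eta\in(0,1)$, and let $q\ge3$ and $1\le b\le h$ be integers. Define*
$$m=\lceil h/b\rceil,\qquad \Lambda=CM^2h\log(q\lambda)/\eta .$$
*There are a normed space $X$ and a message-passing encoder $f$ of depth $h$, depending only on these parameters, such that:*

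1. *In every labeled graph, $\|f(u)-f(v)\|\le\min\{d(u,v),2h+1\}$.*
2. *If the graph has $(\lambda,M)$-growth and the labels on $N_h(u)\cup N_h(v)$ are distinct, then*
$$\|f(u)-f(v)\|\ge(1-\eta)\min\{d(u,v),2h+1\}.$$
3. *$\dim X\le\lambda^h\Lambda^{m+3}$.*
4. *The norm of a vector is the value of a linear program with at most $\lambda^h\exp(\lambda^b\Lambda^3)$ variables and constraints.*

*Proof.* See Section 6.2.

**Corollary 4.2 (Bounded-Degree Graphs).** *For $\Delta\ge3$, $h\ge1$ and $\eta\in(0,1)$, there is a normed space of dimension*
$$(\Delta-1)^h\cdot O(\eta^{-1}h^2\log\Delta)^4$$
*into which every graph of maximum degree at most $\Delta$ maps non-expansively, with all distances up to $2h+1$ preserved within a factor $1-\eta$. For fixed $\Delta$, one space of dimension $\sqrt n\,(\log n)^{O(1)}$ contains almost every $\Delta$-regular $n$-vertex graph with distortion $1+O(1/\log n)$.*

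**Theorem 4.3 (Distortion on IHGs).** *Fix $\lambda>1$, $\varepsilon\in[0,1)$ and $\varsigma>0$. For large $n$ there are a normed space $X$ and a non-expansive encoder $f$, depending only on $(n,\lambda,\varepsilon,\varsigma)$, with depth and dimension*
$$h=\left\lceil\tfrac{1-\varepsilon+\varsigma}{2}\log_\lambda n\right\rceil,\qquad \dim X\le n^{(1-\varepsilon)/2+\varsigma}.$$
*The norm is computed by a linear program of size $\exp((\log n)^{O(1)})$, and the following hold.*

1. *For every bounded kernel with $\lambda_1\le\lambda$, w.h.p. all pairs of vertices of $G_\kappa$ satisfy*
$$\big\lceil\|f(u)-f(v)\|\big\rceil=\min\{d(u,v),2h+1\}.$$
2. *If also $\varepsilon>0$, $\lambda_1=\lambda$ and $\kappa$ is as in (F1), then w.h.p. a uniformly chosen connected pair satisfies*
$$(1-\varepsilon)d(u,v)\le\|f(u)-f(v)\|\le d(u,v).$$

Both results are derived from Theorem 4.1 in Section 6.3.

**Proof Sketch.** Fix disjoint neighborhoods $N_a(u)$ and $N_{a'}(v)$ in a graph $G$. Say that a vertex $x$ of an arbitrary labeled graph *passes test $t$* if its color in round $t$ equals that of some vertex of $N_{a-t}(u)$. If $x$ passes test $t+1$, each neighbor of $x$ passes test $t$. The number of tests passed is therefore Lipschitz on all graphs. Subtracting the analogous count for $v$ gives a potential that separates $u$ from $v$ by about $a+a'$.

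Test $t$ asks for membership in a set of about $\lambda^{h-t}$ colors, and each color is described by about $\lambda^t$ bits. A linear sketch whose dimension is the product of these numbers answers all such queries, and the product is $\lambda^h$ in every round. The potential thus becomes a linear functional of the sketches.

**Remark 4.4.** With $\varepsilon=0$, part 1 and (F1) show that dimension $n^{1/2+\varsigma}$ recovers a typical distance exactly. Theorem 4.1 also gives transferability across sizes. In a randomly labeled graph of any size with $(\lambda,M)$-growth, the label condition fails for a given pair with probability at most $2M^2\lambda^{2h}/q$.

### 4.2 Supporting Lemmas

**Lemma 4.5 (Uniform Neighborhood Growth).** *Let $\lambda>1$, and let $\kappa$ be bounded with $\lambda_1\le\lambda$. Then w.h.p. $G_\kappa$ has $(\lambda,M)$-growth with $M=O(\log^2n)$.*

*Proof.* See Section 6.1.

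The theorem of Kashin (1977) and Garnaev and Gluskin (1984) gives, for all $k,J\ge1$, a subspace of $\mathbb R^J$ of dimension at most $k$ that is within $\ell_\infty$ distance $C_0\sqrt{\log(eJ)/k}\,\|y\|_2$ of every $y\in\mathbb R^J$. Here $C_0$ is absolute. Choosing a basis of the subspace puts this in the following form.

**Lemma 4.6 (Linear Sketches).** *Let $\mathcal V$ be a finite set, $R\ge1$ and $\gamma\in(0,1)$. There is a map $\xi:\mathcal V\to\mathbb R^k$ with $k=O(R\gamma^{-2}\log(e|\mathcal V|))$ such that, for every $y:\mathcal V\to\mathbb R$ with $\|y\|_2^2\le R$, some $\theta\in\mathbb R^k$ satisfies*
$$|\langle\theta,\xi(w)\rangle-y(w)|\le\gamma\quad\text{for all }w\in\mathcal V.$$

## 5 Lower Bounds on Depth, Facets and Dimension

In this section $G\sim\mathrm{ER}_n(\lambda/n)$, with $\lambda>1$ and $\delta>0$ fixed. Encoders, norms and label sets may depend on $n$, but not on $G$.

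**Theorem 5.1 (Depth–Facet Trade-Off).** *Let $f$ be a non-expansive encoder of depth $h\le(\frac12-\delta)\log_\lambda n$. W.h.p., $f$ maps all but $o(n)$ vertices of $\mathcal C_{(1)}$ into a set of diameter at most $2h+1$. If $\|x\|=\max_{\phi\in\Phi}|\phi(x)|$ for a finite set $\Phi$ of linear functionals, the same holds with diameter at most*
$$h+\log_\lambda\log(3|\Phi|)+\psi_n,$$
*for any sequence $\psi_n\to\infty$.*

*Proof.* See Section 6.4.

This applies to the max norm, also when it is preceded by a linear layer. Unless that layer has superpolynomial width, no non-expansive encoder gains more than $O(\log\log n)$ beyond its depth.

**Proposition 5.2 (Sharpness).** *For all $0\le t\le h$, there is a non-expansive encoder of depth $h$ into $\ell_\infty^F$, with $\log_\lambda\log F\le t+O(\log\log n)$, such that w.h.p. $\|f(u)-f(v)\|_\infty\ge h+t+1$ whenever $d(u,v)\ge h+t+1$.*

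*Proof.* See Section 6.5.

The last bound allows the embedding to depend on the whole graph.

**Theorem 5.3 (Dimension).** *Let $X$ be a normed space of dimension $D\le n^{1/2-\delta}$, and fix $\beta>0$. W.h.p., every non-expansive map $f:V\to X$ satisfies*
$$\|f(u)-f(v)\|\le2\log_\lambda(D\log^7n)+7$$
*for all but $\beta n^2$ ordered pairs of vertices of $\mathcal C_{(1)}$.*

*Proof.* See Section 6.6.

By (F1), for fixed $\varepsilon\in(0,1)$, achieving $(1-\varepsilon)$-distortion on a positive fraction of connected pairs therefore needs dimension $n^{(1-\varepsilon)/2-o(1)}$ and depth $(\frac{1-\varepsilon}2-o(1))\log_\lambda n$. At depth $\theta\log_\lambda n$ with $\theta<\frac12$, it needs $\exp(n^{1-\varepsilon-\theta-o(1)})$ facets.

## 6 Proofs

### 6.1 Proof of Lemma 4.5

For $i\ge1$ we have $\sup\mathcal T_\kappa^i1\le(\sup\kappa)\|\mathcal T_\kappa^{i-1}1\|_2\le(\sup\kappa)\lambda^{i-1}$. Hence $\sum_{i=0}^r\sup\mathcal T_\kappa^i1\le A\lambda^r$ for a constant $A$.

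Given a $j$-tuple of vertices of $N_r(x)$, join them in turn to $x$ inside a breadth-first tree. Each step adds a path of length between $0$ and $r$. The path starts at one of at most $jr+1$ existing vertices, otherwise uses new vertices, and ends at the next member of the tuple. Summing over such sequences of paths, and integrating out the types in reverse order, gives
$$\mathbb E|N_r(x)|^j\le\big((jr+1)A\lambda^r\big)^j .$$
For $j=\lceil3\log n\rceil$, Markov's inequality shows that $|N_r(x)|>e(jr+1)A\lambda^r$ has probability at most $n^{-3}$. Take a union bound over $x$ and $r\le\log_\lambda n$. Larger $r$ are trivial. ∎

### 6.2 Proof of Theorem 4.1

Set $\gamma=\eta/(10h)$ and $K_r=2M^2\lambda^r$. Choose a prime $s$ between $4K_b\gamma^{-1}\log q$ and twice that number. For $C$ large enough,
$$K_b\le s\le\lambda^b\Lambda,\qquad\log(qs)\le\Lambda.\tag{2}$$

**Step 1: Colors.** Let $\Sigma=[q]\times\mathbb F_s$. In a graph with labels $w_0(x)\in\Sigma$, let $c(x)$ be the first coordinate of $w_0(x)$, and define
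$$w_{r+1}(x)=\big(c(x),\{w_r(y):y\sim x\}\big).$$
The color $w_r(x)$ depends only on $B_r(x)$. For $0\le r\le b$, let $\mathcal V_r$ be the set of all colors $w_r(x)$ that arise when $B_r(x)$ has at most $K_r$ vertices and edges in total. This condition always holds under $(\lambda,M)$-growth, since $B_r(x)$ then has at most $M\lambda^r$ vertices and $M\lambda^{r-1}\cdot M\lambda$ edges.

Such a rooted graph is described by a list of $\lfloor K_r\rfloor$ items, each a label, a pair of indices or a blank. Therefore
$$|\mathcal V_r|+1\le(qs+K_r^2+1)^{K_r}+1\le(qs)^{2K_r}.\tag{3}$$
Let $\bot$ be an overflow symbol. Since $s^{\gamma s}\ge(qs)^{2K_b}$, we can assign to the elements $w\in\mathcal V_b\cup\{\bot\}$ distinct polynomials $P_w$ over $\mathbb F_s$ of degree at most $\gamma s$. Two of them agree at a uniform point with probability at most $\gamma$.

**Step 2: States.** Write each round $1\le t\le h$ as $t=i(t)b+r(t)$ with $1\le r(t)\le b$, and put $i(0)=r(0)=0$. A *seed* is a vector $z\in\mathbb F_s^{m-1}$. A *state* $\omega$ consists of a label $c(\omega)\in[q]$ and entries
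$$\omega_t^z\in\mathcal V_{r(t)}\cup\{\bot\}\qquad(0\le t\le h,\ z\in\mathbb F_s^{m-1}),$$
where $\omega_0^z=(c(\omega),0)$ and $\omega_t^z$ depends only on $z_1,\dots,z_{i(t)}$. Its *message* in round $t$ is
$$\hat\omega_t^z=\begin{cases}\big(c(\omega),P_{\omega_t^z}(z_j)\big)&\text{if }t=jb\text{ with }1\le j<m,\\ \omega_t^z&\text{otherwise.}\end{cases}$$
In the first case we call $t$ a *hashing round*. There $\omega_t^z$ depends only on $z_1,\dots,z_{j-1}$.

Each vertex $x$ of a labeled graph receives a state $\omega(x)$ with label $c(x)$. Its entries are computed by $h$ rounds of message passing:
$$\omega(x)_{t+1}^z=\big(c(x),\{\hat\omega(y)_t^z:y\sim x\}\big)$$
if this pair belongs to $\mathcal V_{r(t+1)}$, and $\omega(x)_{t+1}^z=\bot$ otherwise.

Under $(\lambda,M)$-growth, $\bot$ never occurs. Indeed, the messages of round $ib$ form a labeling by $\Sigma$, and the entries of round $ib+r$ are the colors $w_r$ of that labeling.

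Call two states $\omega,\omega'$ *compatible* if, for all $z$ and $t<h$, the entry $\omega_{t+1}^z$ either is $\bot$ or has a second component containing $\hat\omega'^{\,z}_t$, and the same holds with $\omega$ and $\omega'$ exchanged. In every labeled graph, adjacent vertices have compatible states.

**Step 3: The Encoder and the Norm.** Apply Lemma 4.6 to $\mathcal V_{r(t)}\cup\{\bot\}$ with $R=2M\lambda^{h-t}$, and call the resulting map $\xi_t$. Define
$$\Psi(\omega)=\big(\xi_t(\omega_t^z)\big)_{0\le t\le h,\ z\in\mathbb F_s^{i(t)}} .$$
By (2) and (3), the block of round $t=ib+r$ has dimension at most
$$s^i\cdot O\big(M\lambda^{h-t}\gamma^{-2}K_r\Lambda\big)=O\big(\lambda^h\Lambda^{i+1}M^3h^2\eta^{-2}\big).$$
Since $i\le m-1$, the $h+1$ blocks have total dimension at most $\lambda^h\Lambda^{m+3}$ when $C$ is large.

Consider two kinds of *generators*:

- the vectors $\Psi(\omega)-\Psi(\omega')$ for compatible states $\omega,\omega'$;
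- the vectors $(\Psi(\omega)-\Psi(\omega'))/(2h+1)$ for arbitrary states $\omega,\omega'$.

They form a finite symmetric set. Let $X$ be their span, with their convex hull as unit ball. Fix a state $\omega^*$ and put $f(x)=\Psi(\omega(x))-\Psi(\omega^*)$. Parts 1 and 3 follow.

**Step 4: A Potential on All States.** Let $G,u,v$ be as in part 2, with $u\ne v$, and let $k=\min\{d(u,v),2h+1\}$. Choose integers $0\le a,a'\le h$ with $a+a'+1=k$. Then $N_a(u)$ and $N_{a'}(v)$ are disjoint, and so are their sets of labels.

For $0\le t\le a$, a uniform seed $z$ and any state $\omega$, define
$$S_t^z=\{\omega(x)_t^z:x\in N_{a-t}(u)\},\qquad \pi_t(\omega)=\mathbb P_z(\omega_t^z\in S_t^z),\qquad p=\tfrac12\pi_0+\sum_{t=1}^a\pi_t .$$
We claim that compatible states satisfy
$$\pi_{t+1}(\omega)\le\pi_t(\omega')+\gamma\qquad(0\le t<a).\tag{4}$$

Suppose that $\omega_{t+1}^z=\omega(x)_{t+1}^z$ with $x\in N_{a-t-1}(u)$. This entry is not $\bot$. By compatibility, $\hat\omega'^{\,z}_t=\hat\omega(y)_t^z$ for some neighbor $y$ of $x$, and $y\in N_{a-t}(u)$.

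If $t$ is not a hashing round, this says that $\omega'^{\,z}_t\in S_t^z$, which proves (4).

If $t=jb$ is a hashing round, the first coordinates give $c(y)=c(\omega')$. Labels are distinct on $N_a(u)$, so $y$ is the same vertex for every seed with $\omega_{t+1}^z\in S_{t+1}^z$. For each such seed, either $\omega'^{\,z}_t=\omega(y)_t^z\in S_t^z$, or these two entries differ and their polynomials agree at $z_j$. Both entries are determined by $z_1,\dots,z_{j-1}$, so the second event has probability at most $\gamma$. This proves (4).

Summing (4) over $t$ gives
$$p(\omega)-p(\omega')\le\tfrac12\big(\pi_0(\omega)+\pi_0(\omega')\big)+h\gamma.\tag{5}$$
Define $\pi'_t$ and $p'$ in the same way from $v$ and $a'$, and set $g=p-p'$. Since the two label sets are disjoint, $\pi_0+\pi_0'\le1$. Add (5) to the corresponding bound for $p'(\omega')-p'(\omega)$. For all compatible states, we obtain
$$g(\omega)-g(\omega')\le1+2h\gamma=1+\eta/5.\tag{6}$$

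All values of $g$ lie in $[-a'-\frac12,\,a+\frac12]$. We have $p(\omega(u))=a+\frac12$. Also $p'(\omega(u))=0$, because every entry of $\omega(u)$ begins with $c(u)$, which is not a label of $N_{a'}(v)$. The same reasoning applies to $v$, so
$$g(\omega(u))-g(\omega(v))=k.\tag{7}$$

**Step 5: Linearization.** By construction,
$$g(\omega)=\sum_{t=0}^h\mathbb E_z\,y_t^z(\omega_t^z),$$
where each function $y_t^z$ depends on the seed only through $z_1,\dots,z_{i(t)}$, takes values in $[-1,1]$, and has at most $2M\lambda^{h-t}$ nonzero values. Apply Lemma 4.6 to each of them. This gives a linear functional $\phi$ such that, for every state,
$$|\phi(\Psi(\omega))-g(\omega)|\le(h+1)\gamma\le\eta/5 .$$
By (6), $\phi\le1+3\eta/5$ on generators of the first kind. On those of the second kind, $\phi\le(k+2\eta/5)/(2h+1)\le1+3\eta/5$. With (7), we conclude that
$$\|f(u)-f(v)\|\ge\frac{k-2\eta/5}{1+3\eta/5}\ge(1-\eta)k .$$
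This is part 2.

**Step 6: The Linear Program.** The norm of $x\in X$ is the least total weight of a non-negative combination of generators that equals $x$.

Arrange the seed prefixes $(z_1,\dots,z_i)$, for $0\le i<m$, in a rooted tree. It has at most $2s^{m-1}\le2\lambda^h\Lambda^{m-1}$ nodes. Describe a generator by placing the following record at each node of depth $i$: the kind of the generator, the two messages of round $ib$, and the entries of both states in rounds $ib<t\le\min\{(i+1)b,h\}$. By (2) and (3), the number $Q$ of possible records satisfies
$$Q\le2(qs)^{2+4bK_b}\le\exp(\lambda^b\Lambda^2).$$

Compatibility is a condition on individual records. The remaining conditions are that the messages at the root have second coordinate $0$, that a parent and child have the same kind and labels, and that the child's messages are the hashes of the parent's last entries. The generator is a sum over the nodes of vectors that each depend on one record.

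Introduce a non-negative variable for each node and permitted record, and for each tree edge and permitted pair of records. Require each edge's variables to have the variables of its two endpoints as marginals. On a tree, such marginals always come from a measure on complete assignments: sample the root, then each child given its parent (see Wainwright and Jordan, 2008). The represented vector and the total weight are linear in these variables.

The norm is therefore the value of a linear program. Its size is at most $\lambda^h\Lambda^{m+4}Q^2\le\lambda^h\exp(\lambda^b\Lambda^3)$, which is part 4. ∎

### 6.3 Proofs of Corollary 4.2 and Theorem 4.3

A graph of maximum degree at most $\Delta$ has $(\Delta-1,3)$-growth. A greedy coloring with $q=3(\Delta-1)^{4h+1}$ labels gives distinct labels to any two vertices within distance $4h+1$. If $d(u,v)\le2h+1$, the labels on $N_h(u)\cup N_h(v)$ are then distinct. Theorem 4.1 with $b=h$ gives the first assertion of the corollary.

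A random $\Delta$-regular graph has diameter $\log_{\Delta-1}n+O(\log\log n)$ w.h.p. (Bollobás and Fernandez de la Vega, 1982). Taking $2h+1$ just above this value and $\eta=1/\log n$ gives the second assertion.

For Theorem 4.3, take
$$q=n^3,\qquad M=\log^3n,\qquad\eta=\frac1{2h+2},\qquad b=\lceil A\log\log n\rceil .$$
Then $\Lambda=O(\log^9n)$. For a large constant $A=A(\lambda,\varsigma)$ we have $\Lambda^{m+3}\le n^{\varsigma/3}$, while $\lambda^b=(\log n)^{O(1)}$. This gives the dimension and the size of the linear program.

W.h.p. all labels are distinct, and $G_\kappa$ has $(\lambda,M)$-growth by Lemma 4.5. Part 1 follows because $\eta(2h+1)<1$. For part 2, (F1) gives $d(u,v)\le(1+o(1))\log_\lambda n$ w.h.p., whereas $2h+1\ge(1-\varepsilon+\varsigma)\log_\lambda n$ and $\eta\to0$. ∎

### 6.4 Proof of Theorem 5.1

Two labeled trees of depth exactly $h$ can be joined by an edge between vertices at depth $h$. This does not change $B_h$ at either root, so their encodings are within distance $2h+1$. By (F2) and the observation preceding (1), w.h.p. $B_h(u)$ is such a tree for all but $o(n)$ vertices $u\in\mathcal C_{(1)}$. This proves the first assertion.

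For the second, write $\psi=\psi_n$ and set
$$t=\lfloor\log_\lambda\log(3|\Phi|)+\psi\rfloor-1,\qquad J=\lambda^{t-\psi/2},\qquad\rho=\frac1{|\Phi|\psi}.$$
By the first assertion we may assume that $t\le h$. Note that $t\to\infty$ and $\log(1/\rho)/J\to0$.

Probabilities of sets of trees refer to the labeled Galton–Watson tree cut at depth $h$. Call a tree *good* if its generation $t$ has at least $J$ vertices. By (F3), the probability of being good is bounded away from zero.

**Step 1: Gluing.** Let $A$ and $A'$ be sets of good trees, each of probability at least $\rho$. We show that, for large $n$, some labeled tree has vertices $u',v'$ with
$$d(u',v')=h+t+1,\qquad B_h(u')\in A,\qquad B_h(v')\in A'.\tag{8}$$

Put $k=h-t$, and let $\nu$ be the law of the labeled Galton–Watson tree cut at depth $k$. Let $\mathcal S$ be the set of trees that occur as the subtree rooted at a generation-$t$ vertex of some member of $A$. Given the shape of the first $t$ generations, these subtrees are independent with law $\nu$. Thus $\rho\le\nu(\mathcal S)^J$, and
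$$1-\nu(\mathcal S)\le\log(1/\rho)/J=o(1).$$
The same holds for the set $\mathcal S'$ defined from $A'$.

Take a path $x_0,\dots,x_{k+1}$, and make each of its vertices the root of an independent tree of law $\nu$. A size-biased Poisson variable is one plus a Poisson variable. So each of $B_k(x_0)$ and $B_k(x_{k+1})$ is a size-biased Galton–Watson tree, with density $Z_k/\lambda^k$ relative to $\nu$ (Lyons, Pemantle and Peres, 1995). By Cauchy–Schwarz and (F3),
$$\mathbb P\big(B_k(x_0)\notin\mathcal S\big)\le\Big(\tfrac{\lambda}{\lambda-1}\big(1-\nu(\mathcal S)\big)\Big)^{1/2}=o(1),$$
and likewise at $x_{k+1}$. Fix an outcome with $B_k(x_0)\in\mathcal S$ and $B_k(x_{k+1})\in\mathcal S'$.

Choose $\tau\in A$ with a generation-$t$ vertex whose subtree is $B_k(x_0)$. Delete the descendants of that vertex and identify it with $x_0$. Attach a member $\tau'$ of $A'$ at $x_{k+1}$ in the same way. Let $u'$ and $v'$ be the roots of $\tau$ and $\tau'$. Since $x_{k+1}$ is at distance $h+1$ from $u'$, we have $B_h(u')=\tau$. Similarly $B_h(v')=\tau'$. Finally $d(u',v')=2t+k+1=h+t+1$, which proves (8).

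**Step 2: Quantiles.** For each $\phi\in\Phi$, regard $g_\phi=\phi\circ f$ as a function of a rooted tree. Choose $\alpha_\phi$ and $\beta_\phi$ with
$$\mathbb P(\text{good},\,g_\phi>\alpha_\phi)\le\rho\le\mathbb P(\text{good},\,g_\phi\ge\alpha_\phi),$$
$$\mathbb P(\text{good},\,g_\phi<\beta_\phi)\le\rho\le\mathbb P(\text{good},\,g_\phi\le\beta_\phi).$$
Apply (8) to the two events on the right. Since $f$ is non-expansive, $\alpha_\phi-\beta_\phi\le h+t+1$.

The probability that a tree is good and has $g_\phi\notin[\beta_\phi,\alpha_\phi]$ for some $\phi$ is at most $2|\Phi|\rho=o(1)$. By (F2), (1) and Markov's inequality, w.h.p. all but $o(n)$ vertices $u\in\mathcal C_{(1)}$ satisfy $\phi(f(u))\in[\beta_\phi,\alpha_\phi]$ for every $\phi$. Their images form a set of diameter at most $h+t+1$. ∎

### 6.5 Proof of Proposition 5.2

Take $q=n^3$ and $M=\log^3n$. Use one coordinate for each set $Z\subseteq[q]$ with $|Z|\le M\lambda^t$, so that $F\le(q+1)^{M\lambda^t}$. With $U=c^{-1}(Z)$, define
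$$f_Z(x)=\begin{cases}\min\{d(x,U),h+1\}-\frac12&\text{if }x\notin U,\\ \frac12-\min\{d(x,V\setminus U),h+1\}&\text{if }x\in U.\end{cases}$$
This has depth $h$ and changes by at most $1$ along every edge.

W.h.p. the labels are distinct and $G$ has $(\lambda,M)$-growth. If $d(u,v)\ge h+t+1$, the set $Z=c(N_t(u))$ then gives $f_Z(u)\le-t-\frac12$ and $f_Z(v)=h+\frac12$. ∎

### 6.6 Proof of Theorem 5.3

Let $r=\lceil\log_\lambda(D\log^7n)\rceil$ and $k=\lfloor n/(\lambda^r\log^3n)\rfloor$. Both tend to infinity. Let $\mathcal B$ be the event that some non-expansive $f$ has $\|f(u)-f(v)\|>2r+5$ for at least $\beta n^2$ ordered pairs in $\mathcal C_{(1)}$. It suffices to show that $\mathbb P(\mathcal B)\to0$. For each graph in $\mathcal B$, fix such an $f$, translated so that $\|f\|\le n$ on $\mathcal C_{(1)}$.

**Step 1: Sampling.** Draw independent uniform vertices $u_1,\dots,u_k$. Let $\Gamma_i$ be the set of vertices at distance $r$ from $u_i$ and at distance more than $r$ from every $u_j$ with $j\neq i$. Call $i$ *rich* if $|\Gamma_i|\ge\lambda^r/\log n$.

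On the event of Lemma 4.5, a given vertex of $\partial N_r(u_i)$ is within distance $r$ of another sample with probability $O(k\lambda^r\log^2n/n)=o(1)$. By (1) and Markov's inequality, the probability that $u_i\in\mathcal C_{(1)}$ and $i$ is not rich tends to zero. So w.h.p. there are $o(k)$ such indices.

Given $G\in\mathcal B$, count the ordered pairs $i\ne j$ with $u_i,u_j\in\mathcal C_{(1)}$ and $\|f(u_i)-f(u_j)\|>2r+5$. This count has mean at least $\beta k(k-1)$ and variance $O(k^3)$. Hence, on $\mathcal B$ and outside an event of probability $o(1)$, at least $\beta k^2/4$ unordered pairs of rich indices have this property.

**Step 2: Discretization.** Fix a $1$-net $\mathcal N$ of the ball of radius $n$ in $X$, with $|\mathcal N|\le(3n)^D$. For $y\in(\mathcal N\cup\{*\})^k$, let $H_y$ be the set of unordered pairs of rich indices with $y_i,y_j\ne*$ and $\|y_i-y_j\|>2r+3$.

Round $f(u_i)$ to the net, using $*$ when $u_i\notin\mathcal C_{(1)}$. On the event of Step 1, this gives a vector $y$ with $|H_y|\ge\beta k^2/4$. Each pair in $H_y$ has $d(u_i,u_j)>2r+1$, so no edge joins $\Gamma_i$ to $\Gamma_j$.

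**Step 3: Union Bound.** Run breadth-first search from the samples, revealing all vertex pairs with an endpoint within distance $r-1$ of a sample. This determines the disjoint sets $\Gamma_i$ and every $H_y$, and it reveals no pair between two of the $\Gamma_i$.

For a fixed $y$ with $|H_y|\ge\beta k^2/4$, the conditional probability that no pair in $H_y$ has an edge between its two sets is at most
$$\exp\Big(-\frac\lambda n\cdot\frac{\beta k^2}4\cdot\frac{\lambda^{2r}}{\log^2n}\Big)\le\exp\Big(-\frac\beta8\,kD\log^2n\Big).$$
There are at most $(4n)^{kD}$ choices of $y$. Thus $\mathbb P(\mathcal B)\to0$. ∎

## 7 Conclusion

When the encoder and the norm are fixed before the graph, the optimal dimension exponent for $(1-\varepsilon)$-distortion over bounded-kernel IHGs is $(1-\varepsilon)/2$, half the landmark exponent. It is attained by message passing at the least possible depth, up to lower-order terms. Saturation at the network depth comes from the norm: $F$ facets add about $\log_\lambda\log F$ to the range, up to twice the depth.

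Three questions remain. Our norm is evaluated in quasi-polynomial time, and the encoder uses tables of that size; we do not know whether polynomial size suffices. The construction needs uniform neighborhood growth, so it does not cover the unbounded $L^2$ kernels considered by Le, Ruiz and Dhara. Finally, Theorem 5.1 leaves open whether a fixed norm with polynomially many facets can beat dimension $n^{1-\varepsilon}$ when the depth is unrestricted.
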